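# Sharp Lower Bounds on the Inner Sample Size of Sampling Based Fitted Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sampling based fitted value iteration draws $N$ states and simulates each of $A$ actions $M$ times at every one of them. When the simulated values are bounded by one, maximizing over the actions biases the regression targets by up to $\sqrt{2\log A/M}$. We ask whether another use of the same sample can avoid this error, given a function space with small, possibly nonzero, approximation error. For selecting an approximate Bellman backup from a finite class, we show that the minimax $L^p$ error is $\big(\sqrt{2\log A}-\Theta(\sqrt{\log\log N})\big)/\sqrt M$. This holds for large $A$, for $M\ge\log^2A$, and for $N$ between a polynomial threshold and $e^A$. We prove a corresponding lower bound for policies, which fitted value iteration with state aggregation attains asymptotically, including the constant. For a fixed number of actions and $N$ above a polynomial threshold, the optimal excess error has order $1/\sqrt{M\min(M,\log N)}$.

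## 1. Introduction

In this paper we study how many simulations per action are needed to plan with a space of state-value functions in a large discounted Markovian Decision Problem (MDP).

Szepesvári and Munos (2005) analyzed sampling based *fitted value iteration* (FVI), which uses $N$ random base points and $M$ transitions for each base point and each of the $A$ actions. For accuracy $\epsilon$, their bounds require $M$ of order $\epsilon^{-2}\log(NA)$, as do those of Munos and Szepesvári (2008). One reason is that a maximum of noisy averages is biased upwards, a familiar difficulty in reinforcement learning (Thrun & Schwartz, 1993; van Hasselt, 2010; Nguyen et al., 2025).

This requirement might seem to be a defect of the algorithm. When the function space has only a few parameters, a learner could hope to estimate the bias by pooling many states, and then remove it. We show that with many actions this is impossible in the worst case. A constant-factor gain requires a number of base points exponential in a power of $A$.

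Known lower bounds in reinforcement learning concern other resources. The tabular bound of Azar et al. (2013) charges for estimating every action value. Bounds for batch learning address coverage, completeness and the horizon, for classes of action-value functions (Chen & Jiang, 2019; Duan et al., 2021; Foster et al., 2022; Xi & Xie, 2026). We know of none that determines the $M$ needed for a small class of state-value functions.

The closest work is statistical. At a single state, $\sqrt{2\log A}$ is the classical threshold for detecting one elevated mean (Ingster, 1997; Donoho & Jin, 2004). This does not rule out gains from pooling. Polyanskiy et al. (2017) and De et al. (2017) studied pooling in *noisy population recovery*. They showed that estimating the probability of the zero string from $A$-bit strings, flipped at a constant rate, takes $\exp(\Theta(A^{1/3}))$ samples. Our example poses a question of that kind, and we borrow their use of complex analysis. What we add is the exact signal strength at which the difficulty disappears, and the order of the second term, proved from both sides.

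For a fixed number of actions, our rate has the same form as the Wasserstein rate for binomial mixtures (Tian et al., 2017; Vinayak et al., 2019). The new point there is that it persists when the Bellman image is almost constant on known blocks of states.

We also use moment matching (Lepski et al., 1999; Cai & Low, 2011), Ingster's truncation of likelihood ratios, and nodes placed at the squares, as in Špalek's (2008) dual polynomial for OR.

## 2. Outline of the Problem, Results

The *sample* consists of independent states $X_1,\dots,X_N\sim\mu$ and, for every $i$ and action $a$, of $M$ reward and next-state pairs $(R_j^{i,a},Y_j^{i,a})$. These pairs are drawn from the generative model, independently given the base points. From a function $V$, FVI forms the targets

$$\hat V(X_i)=\max_a\frac1M\sum_{j=1}^M\big[R_j^{i,a}+\gamma V(Y_j^{i,a})\big]$$

and returns their best empirical $L^p$ fit in a space $\mathcal F$. Its multi-sample variant repeats this step $K$ times with fresh samples.

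A *procedure* is any, possibly randomized, function of the sample. It may depend on the state space, $\mu$, $\mathcal F$ and the problem parameters. Multi-sample FVI is a procedure with $KN$ base points. Throughout, we write

$$\sigma=M^{-1/2},\qquad b=\sigma\sqrt{2\log A},\qquad H=1/(1-\gamma).$$

Under the conditions given in Sections 4 and 5, we prove the following.

* For one backup with output in $\mathcal F$, the minimax error is $b-\Theta(\sigma\sqrt{\log\log N})$. The FVI step achieves $b+O(\sigma)$ once $b/2$ is subtracted from its targets.
* For large $A$, small $\epsilon$ and fixed $\kappa\in(0,1)$, an $\epsilon$-optimal policy requires $M>(2-\kappa)(\gamma H/\epsilon)^2\log A$, unless $N>\exp(A^c)$ for some $c>0$. This holds even when $\mathcal F$ has three linear parameters.
* With two actions, $M$ must be at least of order $\max\{1/\epsilon,\ 1/(\epsilon^2\log N)\}$.

## 3. Preliminaries

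We consider an MDP with state space $\mathcal X$, actions $1,\dots,A$ with $A\ge2$, transition kernel $P$, mean reward $r$ and discount factor $0<\gamma<1$. Its Bellman-operator is

$$(TV)(x)=\max_a\Big\{r(x,a)+\gamma\int V(y)P(dy|x,a)\Big\}.$$

A policy that attains this maximum is *greedy* for $V$; ties are broken by a fixed rule. We write $V^*$ for the optimal value function, and $V^\pi$ and $P^\pi$ for the value function and kernel of a policy $\pi$.

Fix $1\le p<\infty$ and let $\|\cdot\|_{p,\mu}$ be the norm of $L^p(\mu)$. The approximation errors are

$$E_p(g;\mathcal F)=\inf_{f\in\mathcal F}\|f-g\|_{p,\mu},\qquad E_p(\mathcal F)=\sup_{V\in\mathcal F}E_p(TV;\mathcal F).$$

We use the assumptions of Szepesvári and Munos (2005), with a choice of units.

**Assumption A0 [Boundedness].** Rewards are bounded in absolute value by $\hat R_{\max}$, and mean rewards by $R_{\max}$. The function $V$ and all members of $\mathcal F$ are bounded by $V_{\max}=HR_{\max}$. The units are such that $\hat R_{\max}+2V_{\max}\le1$.

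**Assumption A1 [Bounded densities].** $P(\cdot|x,a)\le C\mu(\cdot)$ for all $x$ and $a$.

Under A0, the quantities $R+\gamma V(Y)$, $R+\gamma V(Y)-f(X)$ and $TV-f$ lie in $[-1,1]$ for every $f\in\mathcal F$. Unnumbered constants $c,c'$ may change from line to line.

## 4. Approximating the Bellman-operator

We begin with an elementary benchmark.

**Lemma 4.1.** *Let A0 hold and let $\mathcal F$ be finite. Let $V'$ be the best empirical $L^p$ fit in $\mathcal F$ to the targets $\hat V(X_i)-b/2$. With probability at least $5/6$,*

$$\|V'-TV\|_{p,\mu}\le E_p(TV;\mathcal F)+b+c\sigma+c\Big(\frac{\log(2|\mathcal F|)}N\Big)^{1/(2p)},$$

*where $c$ depends only on $p$.*

To state the lower bound, let $0<\alpha<1/2$, $N\ge2$ and $M\ge1$. Put $J=900\,\alpha^{-2p}\lceil\log_2N\rceil$. When $A>J^3$, define

$$\lambda=\sqrt{2\log(A/J^2)}-\sqrt{2\log J},\qquad \Delta=\tanh(\sigma\lambda),\qquad D=\frac{\Delta}{1+2H\Delta}.\tag{4.1}$$

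Since $x-x^2\le\tanh x\le x$ for $x\ge0$, we have

$$b-4\sigma\sqrt{\log J}-3Hb^2\le D\le b.\tag{4.2}$$

**Theorem 4.2.** *Suppose $A>J^3$. Let $V=0$, and let $\mathcal F$ consist of the two constants $0$ and $D$. There is a finite state space, with $\mu$ uniform, such that the following holds. For every procedure with output $V'\in\mathcal F$, there is an MDP satisfying A0, A1 with $C=1$, and $E_p(TV;\mathcal F)\le\alpha D$, in which*

$$\mathbb P\big(\|V'-TV\|_{p,\mu}\ge(1-\alpha)D\big)\ge2/5.$$

*If outputs outside $\mathcal F$ are allowed, the same holds with $(1/2-\alpha)D$.*

The base points enter (4.2) only through a term of order $\sigma\sqrt{\log\log N}$. This is the true order of their benefit.

Consider all choices of $\mathcal X$, $\mu$, $V$ and $\mathcal F$ with $\log(2|\mathcal F|)\le\sqrt N$. Call $\epsilon$ *achievable* if, for each such choice, some procedure with output in $\mathcal F$ has $\|V'-TV\|_{p,\mu}\le\epsilon$ with probability at least $2/3$, in every MDP satisfying A0 and $E_p(TV;\mathcal F)\le\sigma$. Let $\mathcal E(N,M,A)$ be the infimum of the achievable $\epsilon$.

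**Theorem 4.3.** *Fix $p$ and $\gamma$. There are constants $c,c',A_0>0$ such that, whenever $A\ge A_0$, $M\ge\log^2A$ and $\max(A,M^{2p})\le N\le e^A$,*

$$\sqrt{2\log A}-c'\sqrt{\log\log N}\ \le\ \sqrt M\,\mathcal E(N,M,A)\ \le\ \sqrt{2\log A}-c\sqrt{\log\log N}.$$

## 5. Main Results

An inaccurate backup need not give a poor policy, since adding a constant to a value function leaves its greedy policy unchanged. The next theorem shows that the error above does affect decisions.

The *aggregation class* of a finite partition of $\mathcal X$ consists of all functions that are constant on its cells and bounded by $V_{\max}$. A procedure now returns a deterministic policy $\pi$. Alternatively, it returns any value function, and $\pi$ is the exact greedy policy of that function in the true MDP.

**Theorem 5.1.** *Suppose $A>J^3$, and let $D$ be given by (4.1). There are a finite state space with uniform $\mu$, an aggregation class $\mathcal F$ with three equal cells, and a state $x_*$ such that the following holds. For every procedure, there is an MDP satisfying A0, A1 with $C=3$, and $E_p(\mathcal F)\le\alpha D$, in which*

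$$\mathbb P\big(V^*(x_*)-V^\pi(x_*)\ge(1-2\alpha)\gamma HD\big)\ge2/5.$$

*This remains true if the procedure knows the transition kernel.*

The main theorem of Szepesvári and Munos (2005) assumes that $E_p(\mathcal F)$ is a small multiple of the target accuracy. No choice of that multiple avoids the lower bound.

**Corollary 5.2.** *Fix $p$, $\gamma$, $\beta>0$ and $0<\kappa<1$. There are $c,\epsilon_0,A_0>0$ such that the following holds for $A\ge A_0$ and $0<\epsilon\le\epsilon_0$. Suppose that $\|V^*-V^\pi\|_\infty\le\epsilon$ can be guaranteed with probability $2/3$, using sample sizes $N$ and $M$, on all problems with a three-cell aggregation class that satisfy A0, A1 with $C=3$, and $E_p(\mathcal F)\le\beta\epsilon$. Then*

$$M>(2-\kappa)\frac{\gamma^2\log A}{(1-\gamma)^2\epsilon^2}\qquad\text{or}\qquad N>\exp(A^c).$$

### 5.1. State Aggregation

For aggregation classes, unmodified FVI matches Theorem 5.1.

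**Theorem 5.3.** *Let A0 and A1 hold, and let $\mathcal F$ be an aggregation class whose cells have mass at least $\mu_0>0$. Run multi-sample FVI with $p=2$ from any $V_0\in\mathcal F$. Use $K\ge H\log(4\sqrt M)$ iterations, each with $N\ge c\mu_0^{-1}H^2M\log(2K/(\mu_0\delta))$ base points, where $c$ is a suitable absolute constant. With probability at least $1-\delta$, the greedy policy $\pi_K$ of the last iterate satisfies*

$$\|V^*-V^{\pi_K}\|_\infty\le\gamma H\big(b+2\sigma+2CE_2(\mathcal F)\big).$$

To compare the two theorems, fix $\gamma$ and consider three equal cells, $C=3$ and $E_2(\mathcal F)\le\sigma$. Let $A\to\infty$ with $\log^2A\le M\le\exp(A^{o(1)})$. Then FVI guarantees a loss of at most

$$(1+o(1))\,\frac{\gamma}{1-\gamma}\sqrt{\frac{2\log A}{M}}$$

using a number of base points polynomial in $M$. By Theorem 5.1 with $\alpha=\sigma/b$, no procedure using $\exp(A^{o(1)})$ base points has a smaller leading constant.

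### 5.2. Few Actions

The preceding lower bounds need $A$ to exceed a power of $\log N$. When $A$ is fixed, pooling can save a logarithmic factor in $M$.

**Theorem 5.4.** *Let $N\ge2$ and $s_*=1/\sqrt{M\min(M,\log N)}$.*

*(a) There is $c=c(p,\alpha,\gamma)>0$ such that the conclusions of Theorems 4.2 and 5.1 hold for every $A\ge2$ and every $0<D\le cs_*$.*

*(b) There is $c'=c'(p,A)$ such that the following holds under A0. If $N\ge M^{c'}$ and $\log(2|\mathcal F|)\le\sqrt N$, some procedure returns $V'\in\mathcal F$ with $\|V'-TV\|_{p,\mu}\le E_p(TV;\mathcal F)+c's_*$ with probability at least $2/3$.*

Take $D$ proportional to $\epsilon$ and $\alpha$ small in part (a). It follows that the guarantee in Corollary 5.2 requires $M=\Omega(\max\{1/\epsilon,1/(\epsilon^2\log N)\})$ already for two actions.

## 6. The Hard Example

Let $F_\theta$ be the law of $M$ independent signs with mean $\theta$. For a finitely supported law $Q$ on $[-\bar\theta,\bar\theta]^A$, where $\bar\theta\le1$, put

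$$\bar Q=\int F_{\theta_1}\otimes\dots\otimes F_{\theta_A}\,dQ(\theta).$$

For $0<\Delta\le\bar\theta$, call a pair $(Q_0,Q_1)$ *$\Delta$-hard* if

$$\mathbb E_{Q_h}\big|\max_a\theta_a-h\Delta\big|^p<(\alpha\Delta)^p\quad(h=0,1),\qquad \mathrm{TV}(\bar Q_0,\bar Q_1)\le\frac1{7N}.\tag{6.1}$$

Set $\hat R_{\max}=1/(1+2H\bar\theta)$ and $R_{\max}=\bar\theta\hat R_{\max}$, in agreement with A0. A *block of type $h$* is a set of $S$ states in which every action leads to a uniformly random state of the same set. Each state $x$ receives an independent vector $\theta(x)\sim Q_h$, fixed once and for all. The reward of action $a$ at $x$ is $\pm\hat R_{\max}$, with mean $\hat R_{\max}\theta_a(x)$, and is independent of the next state.

For Theorem 4.2, the MDP is a single block of unknown type $h$.

For Theorem 5.1, there are three cells $\mathcal X_0,\mathcal X_1,\mathcal X_*$, each of size $S$. For an unknown $h$, the cell $\mathcal X_h$ is a block of type 1 and $\mathcal X_{1-h}$ is a block of type 0. In $\mathcal X_*$ all rewards vanish. Action 1 leads from there to a uniform state of $\mathcal X_1$, and the other actions lead to a uniform state of $\mathcal X_0$. We fix any $x_*\in\mathcal X_*$.

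**Lemma 6.1.** *If a $\Delta$-hard pair exists, then for large $S$ these MDPs give the conclusions of Theorems 4.2 and 5.1 with $D=\hat R_{\max}\Delta$.*

**Lemma 6.2.** *A $\Delta$-hard pair exists in each of the following cases.*

*(a) $A>J^3$, $\Delta$ is given by (4.1), and $\bar\theta=\Delta$.*

*(b) $A\ge2$, $0<\Delta\le c(p,\alpha)s_*$, and $\bar\theta=1$.*

These lemmas imply Theorems 4.2, 5.1 and 5.4(a). In case (a), nearly every state of type 1 has a profitable action, while nearly every state of type 0 has none. The exceptional states of type 0 have many, in proportions chosen to conceal the difference from pooled statistics.

## 7. Conclusions

With many actions, the maximization bias of sampling based FVI reflects a limit on the information in its sample. Pooling $N$ states improves the worst-case error of a backup by only $\Theta(\sqrt{\log\log N/M})$.

The results have limits. The lower bounds concern samples with a common inner size $M$, and do not cover adaptive allocation of simulations. They use an approximation error that is a small positive fraction of the target accuracy. The leading constants refer to the normalization in A0, and are attained when reward noise dominates. We have not determined the constant multiplying $\sqrt{\log\log N}$, and for policies we match the leading constant only for aggregation classes.

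## 8. Appendix

We write $g_f=TV-f$, and $\|\cdot\|_N$ for the empirical $L^p$ norm. For finite $\mathcal F$, let $f^*$ minimize $\|g_f\|_{p,\mu}$. Auxiliary symbols are local to the proofs that introduce them.

### 8.1. Proof of Lemma 4.1

Let $\xi_i=\hat V(X_i)-TV(X_i)$, and let $d(z)$ be the distance from $z$ to $[0,b]$. By Hoeffding's inequality, $\mathbb P(\xi_i<-s\sigma)\le e^{-s^2/2}$ for $s\ge0$. With a union bound over the actions, also $\mathbb P(\xi_i>b+s\sigma)\le e^{-s^2/2}$. Hence $\mathbb E\,d(\xi_i)^p\le c\sigma^p$.

Apply Markov's inequality to $\|d(\xi)\|_N^p$, and Hoeffding's inequality to each $|g_f|^p$. With probability at least $5/6$,

$$\|d(\xi)\|_N\le c\sigma,\qquad\max_{f}\big|\|g_f\|_N-\|g_f\|_{p,\mu}\big|\le c\Big(\frac{\log(2|\mathcal F|)}N\Big)^{1/(2p)}.\tag{8.1}$$

The fit $V'$ minimizes $\|g_f+\xi-b/2\|_N$. Therefore

$$\|g_{V'}\|_N\le\|g_{f^*}\|_N+2\|\xi-b/2\|_N\le\|g_{f^*}\|_N+b+2\|d(\xi)\|_N.$$

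Together with (8.1), this proves the lemma. □

### 8.2. Proof of Lemma 6.1

Call a draw of the MDP *good* if every block, of type $i$ say, satisfies

$$\frac1S\sum_x\big|\max_ar(x,a)-iD\big|^p\le(\alpha D)^p.$$

By (6.1) and the law of large numbers, the draw is good with probability at least $0.99$ when $S$ is large. We also take $S\ge100N^2$, so that the base points are distinct with probability at least $0.99$.

The base points and next states have the same law for both values of $h$. Given distinct base points, the reward arrays in the blocks are independent, with signs distributed as $\bar Q_0$ or $\bar Q_1$. The two laws of the sample are thus within $1/7+0.01$ in total variation.

For uniform $h$, any guess of $h$ is consequently wrong, with the MDP good, with probability at least

$$\tfrac12\big(1-\tfrac17-0.01\big)-0.01>\tfrac25.$$

So each guessing rule fails with probability at least $2/5$ in some fixed good MDP.

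*One block.* Here $\|T0-hD\|_{p,\mu}\le\alpha D$. Guess $h$ according to which of the constants $0,D$ is nearer to $V'$. A wrong guess implies $\|V'-hD\|_{p,\mu}\ge D/2$, and this distance equals $D$ if $V'\in\mathcal F$. The triangle inequality gives both claims of Theorem 4.2.

*Three cells.* Assumption A1 holds with $C=3$. For $V\in\mathcal F$, consider the function equal to $D+\gamma V$ on $\mathcal X_h$, to $\gamma V$ on $\mathcal X_{1-h}$, and to $TV$ on $\mathcal X_*$. It lies in $\mathcal F$ because $D\le R_{\max}$, and it is within $\alpha D$ of $TV$. Hence $E_p(\mathcal F)\le\alpha D$.

The average of $V^*$ over a block is $H$ times the average of $\max_ar(x,a)$. It is therefore at least $(1-\alpha)HD$ on $\mathcal X_h$ and at most $\alpha HD$ on $\mathcal X_{1-h}$.

Guess $h$ to be the index of the cell that $\pi$ enters from $x_*$. This is a valid guessing rule also for exact greedy policies, since the rewards and transitions at $x_*$ are known. A wrong guess costs at least $(1-2\alpha)\gamma HD$. □

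### 8.3. Proof of Lemma 6.2

**Lemma 8.1.** *Let $z\mapsto G_z$ be a polynomial with values in the complex measures on a finite set, with $\|G_z\|_1\le e^k$ for $|z|=8\Lambda$. If two probability measures on $[-\Lambda,\Lambda]$ have equal moments up to order $k$, their mixtures of $G$ are within $2^{-k}/7$ in total variation.*

*Proof.* By Cauchy's formula, the coefficient of $z^m$ has norm at most $e^k(8\Lambda)^{-m}$. The $m$th moments differ by at most $2\Lambda^m$. The distance is thus at most $e^k\sum_{m>k}8^{-m}\le2^{-k}/7$. □

**Matching moments.** Let $W$ be a real polynomial of degree at least $k+2$ whose zeros are real and simple. The signed measure $\sum_{W(x)=0}\delta_x/W'(x)$ is a divided difference, so it annihilates polynomials of degree at most $k$. Its normalized positive and negative parts $\nu_+,\nu_-$ therefore have equal moments up to order $k$.

Let $\eta=\alpha^p/2$, $x_j=7j^2/\eta$ and

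$$W_k(x)=x(1-x)\prod_{j=1}^k(1-x/x_j).$$

For $W=W_k$, the weight at $0$ is one and the weight at $1$ is negative. Moreover,

$$|W_k'(x_j)|=(x_j-1)\prod_{i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=(x_j-1)\frac{(k-j)!\,(k+j)!}{2\,(k!)^2}\ge\frac{x_j}4.$$

The absolute weights at the $x_j$ thus sum to at most $\eta$. Hence $\nu_+(\{0\})\ge1-\eta$, and $\nu_-$ is supported on $[1,7k^2/\eta]$.

**Case (a).** Take $k=\lceil\log_2N\rceil$, $W=W_k$ and $\Lambda=7k^2/\eta^2$. Then $\Lambda\le kJ/32\le A$.

To generate $Q_0$, draw $x\sim\nu_+$ and put $t=x/\eta$. Independently for each action, set $\theta_a=\Delta$ with probability $t/A$, and $\theta_a=0$ otherwise. Generate $Q_1$ in the same way from $\nu_-$.

Under $Q_0$, the maximum is nonzero with probability at most $\eta$. Under $Q_1$, it is zero with probability at most $e^{-1/\eta}\le\eta$. This proves the first part of (6.1).

Given $t$, the signs have law

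$$G_t=\big(F_0+\tfrac tA(F_\Delta-F_0)\big)^{\otimes A}.$$

Let $\vartheta=\sigma\lambda$. The likelihood ratio is $L=dF_\Delta/dF_0=e^{\vartheta\Sigma}/\cosh^M\vartheta$, where $\Sigma$ is the sum of the signs. Under $F_\Delta$,

$$\mathbb E\log L=M(\vartheta\tanh\vartheta-\log\cosh\vartheta)\le\lambda^2/2.$$

By (4.1), $\lambda^2/2+\lambda\sqrt{2\log J}=\log(A/J^3)$. Hoeffding's inequality therefore shows that the event $B=\{L>A/J^3\}$ has $F_\Delta(B)\le1/J$.

Write $F_\Delta-F_0=gF_0+u$, where

$$g=L\mathbf 1_{B^c}-F_\Delta(B^c),\qquad u=\mathbf 1_BF_\Delta-F_\Delta(B)F_0.$$

Then $\int g\,dF_0=0$, $\int g^2dF_0\le A/J^3$ and $\|u\|_1\le2/J$. The norm $\|\cdot\|_1$ is multiplicative over tensor products. For complex $z$, the Cauchy–Schwarz inequality gives

$$\|G_z\|_1\le\Big(\sqrt{1+\frac{|z|^2}{AJ^3}}+\frac{2|z|}{AJ}\Big)^A\le\exp\Big(\frac{|z|^2}{2J^3}+\frac{2|z|}J\Big).$$

When $|z|=8\Lambda\le kJ/4$, each term of the exponent is at most $k/2$. Lemma 8.1 now gives the second part of (6.1).

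**Case (b).** Take $k=\min(M,\lceil\log_2N\rceil)$ and $W=W_{\lceil p\rceil}\,\tilde W$, where

$$\tilde W(x)=\cos\Big(2k\arcsin\frac{x}{2k\ell}\Big)$$

is a rescaled Chebyshev polynomial of degree $2k$. We let $\ell\to\infty$. All estimates below are uniform in $k$.

We have $\tilde W(0)=1$, and $\tilde W\to1$ at the zeros of $W_{\lceil p\rceil}$. The weights at these zeros thus converge to those found above.

The zeros of $\tilde W$ are $\pm y_i$ for $1\le i\le k$, where

$$y_i=2k\ell\sin\frac{(2i-1)\pi}{4k}\in[\ell i,2k\ell],\qquad|\tilde W'(\pm y_i)|\ge1/\ell.$$

Since $W_{\lceil p\rceil}$ has degree at least $p+2$, for large $\ell$ we get

$$\sum_{\tilde W(y)=0}\frac{(2+|y|)^p}{|W'(y)|}\le c\ell\sum_{i\ge1}(\ell i)^{-2}\longrightarrow0.$$

The normalizing mass is at least one. It follows that

$$\int|(1-x)_+-1|^p\,d\nu_+\le\eta+o(1),\qquad\int(1-x)_+^p\,d\nu_-=o(1).$$

Fix $\ell=\ell(p,\alpha)\ge1$ so that both integrals are below $\alpha^p$. Put $\theta_1=\Delta(1-x)$ and $\theta_a=0$ for $a\ge2$, with $x\sim\nu_+$ for $Q_1$ and $x\sim\nu_-$ for $Q_0$. Then $\max_a\theta_a=\Delta(1-x)_+$, which proves the first part of (6.1).

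If $\Delta\le1/(3\ell\sqrt{32Mk})$, then $|\theta_1|\le\Lambda:=\sqrt{k/(32M)}\le1$. On $|z|=8\Lambda$ we have $\|F_z\|_1\le(1+|z|^2)^{M/2}\le e^k$. For $k=\lceil\log_2N\rceil$, Lemma 8.1 finishes the proof. For $k=M$, the two mixtures are equal, because $F_z$ has degree $M$. □

### 8.4. Proof of Theorem 4.3

The condition $M\ge\log^2A$ gives $b^2\le2\sigma$. For the lower bound, take $\alpha=\sigma/b$, so that $\alpha D\le\sigma$ and $\log J=O(\log\log N)$. If $A>J^3$, apply Theorem 4.2 and (4.2). Otherwise the claimed lower bound is negative for large $c'$.

For the upper bound, we construct a statistic that detects an action whose mean lies somewhat below $b$. We first treat one action.

**Lemma 8.2.** *There are absolute constants $c_0,c_1>0$ with the following property. If $M\ge\log^2A$ and $1\le w\le c_0\sqrt{\log A}$, there is a function $\psi$ such that, for $\Sigma\sim\mathrm{Bin}(M,q)$ and $\chi(q)=\mathbb E\psi(\Sigma)$:*

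1. *$0\le\chi(q)\le1$ for all $q$;*
2. *$\chi(q)\le1/(50A)$ for $q\le1/2$;*
3. *$\chi(q)\ge49/50$ for $q\ge(1+b-w\sigma)/2$;*
4. *$\mathbb E\psi(\Sigma)^2\le e^{c_1w^2}\chi(q)$ for all $q$.*

*Proof.* The hypotheses give $b\le2c_0$ and $w\sigma\le c_0$. We take $c_0$ small enough for the estimates below. Put

$$n=\lceil M(1+b+w\sigma)/2\rceil,\qquad n'=M+1-n,\qquad q_0=n/(M+1).$$

Let $\varphi_i$ be the $\mathrm{Beta}(i,M+1-i)$ density, so that $\int_0^q\varphi_i=\mathbb P(\Sigma\ge i)$. Let $U$ have density $\varphi_n$.

Choose an integer $h$ such that $\ell=h\sigma$ satisfies $1/6000\le\ell w\le1/3000$, and let $j=\lceil55w/\ell\rceil$. Then $55w\le j\ell\le56w$, $j=O(w^2)$ and $6jh\le M/8$. Define

$$x(q)=\Big(\frac{qn'}{(1-q)n}\Big)^h,\quad m=(2-x)^{2j},\quad Z=\mathbb E\,m(U),\quad\chi(q)=\frac1Z\int_0^qm\varphi_n.$$

Property 1 is immediate. Since $x^i\varphi_n=\mathbb E[x(U)^i]\,\varphi_{n+ih}$, the function $\chi$ is the expectation of

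$$\psi(\Sigma)=\frac1Z\sum_{i=0}^{2j}\binom{2j}i2^{2j-i}(-1)^i\,\mathbb E[x(U)^i]\,\mathbf 1\{\Sigma\ge n+ih\}.$$

As $n,n'\ge M/4$, for integers $0\le i\le6j$ we have

$$\mathbb E\,x(U)^i=\prod_{l=1}^{ih}\frac{1+(l-1)/n}{1-l/n'}\le e^{8i^2\ell^2}.\tag{8.2}$$

Also, $x$ is increasing, $x(q_0)=1$, and $4h\le(\log x)'\le6h$ on $[1/4,3/4]$.

*A lower bound on $Z$.* Let $q_1=q_0-10w\sigma\in[1/4,3/4]$. We use the standard bound $\mathbb P(\mathrm{Bin}(M,q_1)=i)\ge(2M)^{-1/2}e^{-M\,\mathrm{kl}(i/M,q_1)}$, together with $\mathrm{kl}(y,q_1)\le6(y-q_1)^2$. For $n\le i\le n+\sqrt M$ we have $0\le i/M-q_1\le12w\sigma$. Summing over these $i$ gives $\mathbb P(U\le q_1)\ge e^{-864w^2}/\sqrt2$.

For $q\le q_1$ we have $2-x(q)\ge2-e^{-40\ell w}\ge e^{20\ell w}$. Therefore

$$Z\ge e^{40j\ell w-864w^2}/\sqrt2\ge1.$$

*Property 3.* Let $q_2=q_0-2w\sigma$, which is at most $(1+b-w\sigma)/2$. For $x>0$ we have $2-x\le1/x$ and $x-2\le(x/3)^3$. Hence, for $q\ge q_2$,

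$$m(q)\le e^{24j\ell w}+(x(q)/3)^{6j}.$$

By (8.2) and $j\ell^2\le56/3000$, we have $\mathbb E(x(U)/3)^{6j}\le1$. Thus

$$1-\chi(q_2)\le2e^{24j\ell w}/Z\le3e^{-16w^2}\le1/50.$$

*Property 2.* For $q\le q_0$ we have $1\le m\le4^j$, and $q_0\ge1/2$. By Hoeffding's inequality,

$$\chi(1/2)\le4^je^{-(\sqrt{2\log A}+w)^2/2}\le4^je^{-w^2/c_0}/A\le1/(50A).$$

*Property 4.* By (8.2), both $Z$ and $|\psi|$ are at most $9^je^{32j^2\ell^2}=e^{O(w^2)}$. Moreover, $\psi$ vanishes below $n$. For $q\le q_0$ we have $\mathbb P(\Sigma\ge n)\le Z\chi(q)$, since $m\ge1$ there. For $q>q_0$ we have $\chi(q)\ge1/2$. The claim follows in both cases. □

Next we combine the actions, at a cost in variance that does not depend on $A$.

**Lemma 8.3.** *Under the hypotheses of Lemma 8.2, let $k=\lceil50e^{c_1w^2}\rceil$. Suppose each action $a$ has $M$ observations in $[-1,1]$ with mean $\theta_a$, all independent. There is a randomized statistic $\Phi$ with $0\le\mathbb E\Phi\le1$ and $\mathbb E\Phi^2\le81^k$, such that*

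$$\max_a\theta_a\le0\ \Rightarrow\ \mathbb E\Phi\ge0.98,\qquad\max_a\theta_a\ge b-w\sigma\ \Rightarrow\ \mathbb E\Phi\le0.04.$$

*Proof.* Replace each observation $z$ by a Bernoulli variable with mean $(1+z)/2$. Apply $\psi$ to the sum for each action. This gives independent variables $\psi_a$ with means $\chi_a=\chi((1+\theta_a)/2)$.

Define the polynomial $\Gamma(y)=\sum_{i<k}u_iy^i$ by

$$\Gamma(\cos^2\phi)=\Big(\frac{\sin k\phi}{k\sin\phi}\Big)^2.$$

Then $\Gamma(1)=1$, and $0\le\Gamma(y)\le\min\{1,k^{-2}(1-y)^{-1}\}$ on $[0,1]$. The recurrence for Chebyshev polynomials gives $\sum_i|u_i|\le9^k$.

Put $\kappa=50/k^2$ and $\kappa_i=1-(1-\kappa)^i$, so that $\kappa_i\le50/k\le e^{-c_1w^2}$ for $i<k$. Define

$$\Phi=\sum_{i<k}u_i\prod_a(1-\kappa_i\psi_a).$$

By property 4, $\mathbb E(1-\kappa_i\psi_a)^2\le1-\kappa_i\chi_a\le1$. Independence and Minkowski's inequality give $\mathbb E\Phi^2\le81^k$.

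Let $\nu$ be a sum of independent Bernoulli variables with means $\chi_a$. Then $\mathbb E\Phi=\mathbb E\,\Gamma((1-\kappa)^\nu)$. This number lies in $[0,1]$, and between $\mathbb P(\nu=0)$ and $\mathbb P(\nu=0)+1/50$. Properties 2 and 3 finish the proof. □

**The procedure.** Take $w=c_2\sqrt{\log\log N}$, where $c_2=\min\{c_0,(2c_1)^{-1/2}\}$. For large $A_0$, we have $104\le w\le c_0\sqrt{\log A}$ and $k\le51\sqrt{\log N}$. Put

$$s=50\sigma,\qquad\beta=b-w\sigma,\qquad t=\frac{\beta+s}{1-\beta}.$$

Then $t-s=\beta(1+t)$. Since $b^2\le2\sigma$, we also have $s\le t\le\beta+104\sigma\le b$.

For $f\in\mathcal F$ and a base point $X_i$, consider the observations $z=R_j^{i,a}+\gamma V(Y_j^{i,a})-f(X_i)$. Their largest mean over the actions is $g_f(X_i)$. Compute the statistic $\Phi^+$ of Lemma 8.3 from $(z-s)/(1+s)$, and $\Phi^-$ from $(z+t)/(1+t)$. Call $1-\Phi^++\Phi^-$ the *score* of $f$ at $X_i$.

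The conditional mean of the score lies in $[0,2]$. It is at most $0.06$ if $|g_f(X_i)|\le s$, and at least $0.96$ if $|g_f(X_i)|\ge t$. By Markov's inequality, $\mu(|g_{f^*}|>s)\le0.02$. Hence the expected score of $f^*$ is at most $0.1$.

The scores have variance at most $4\cdot81^k$. Estimate each expected score by the median of $O(\log(2|\mathcal F|))$ group averages. By Chebyshev's and Hoeffding's inequalities, all estimates are accurate to $0.1$ with probability at least $5/6$, provided $N\ge c\,81^k\log(2|\mathcal F|)$. This holds for large $A_0$.

Retain the functions with estimated score at most $0.2$. Among them, return a minimizer $V'$ of $\|d(\hat V-f)\|_N$, with $d$ as in Section 8.1. If none is retained, return any member of $\mathcal F$.

**Its error.** With probability at least $2/3$, the estimates are accurate and (8.1) holds. Then $f^*$ is retained. The expected score of $V'$ is at most $0.3$, so $\mu(|g_{V'}|\ge t)\le1/2$. Consequently

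$$\|\min(|g_{V'}|,b)\|_{p,\mu}\le\Big(\frac{b^p+t^p}2\Big)^{1/p}\le b\Big(1-\frac{b-t}{2b}\Big)^{1/p}\le b-\frac{b-t}{2p}.$$

It remains to control the excess over $b$. We have $\hat V-f=g_f+\xi$ and

$$(|g_f|-b)_+\le d(g_f+\xi)+d(\xi),\qquad d(g_f+\xi)\le|g_f|+d(\xi).$$

The choice of $V'$ thus gives $\|(|g_{V'}|-b)_+\|_N\le\|g_{f^*}\|_N+2\|d(\xi)\|_N$.

After enlarging $c$, the union bound in (8.1) also covers the functions $(|g_f|-b)_+$, with the same probability. Its deviation term is at most $c\sigma$, because $N\ge M^{2p}$ and $\log(2|\mathcal F|)\le\sqrt N$. Hence $\|(|g_{V'}|-b)_+\|_{p,\mu}\le c\sigma$.

Adding the two parts gives $\|g_{V'}\|_{p,\mu}\le b-w\sigma/(2p)+c\sigma$. This proves the upper bound for large $A_0$. □

### 8.5. Proof of Corollary 5.2

Suppose both alternatives fail. Samples can be discarded, so we may assume $N\ge2$ and $M=\lfloor(2-\kappa)(\gamma H/\epsilon)^2\log A\rfloor$. Then

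$$\epsilon\sqrt{2/(2-\kappa)}\le\gamma Hb\le2\epsilon.$$

For fixed $\alpha$ and large $A$, we have $J\le A^{2c}$. If $c<1/6$, then $A>J^3$, and (4.2) gives $D\ge b(1-4\sqrt c-6\epsilon/\gamma)$.

Choose $\alpha$, $c$ and $\epsilon_0$ so small that $\alpha D\le\beta\epsilon$ and $(1-2\alpha)\gamma HD>\epsilon$. Theorem 5.1 then contradicts the assumed guarantee. □

### 8.6. Proof of Theorem 5.3

Let $\bar TV(x)$ be the expected target at $x$. The operator $\bar T$ is a $\gamma$-contraction in the supremum-norm. Jensen's inequality and the sub-Gaussian maximal inequality give $TV\le\bar TV\le TV+b$.

Let $\Pi$ be the $L^2(\mu)$ projection onto $\mathcal F$, which averages over each cell and then clips. It is monotone and non-expansive in the supremum-norm. Hence $\Pi TV\le\Pi\bar TV\le\Pi TV+b$.

By Chernoff's and Hoeffding's inequalities, the following holds with probability at least $1-\delta$. In every iteration each cell receives at least $N\mu_0/2$ points, and $\|V_{k+1}-\Pi\bar TV_k\|_\infty\le\sigma/(4H)$.

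Then $V_K$ is within $\sigma/4+\gamma^K\le\sigma/2$ of the fixed point of $\Pi\bar T$. It follows that $\|V_K-\Pi\bar TV_K\|_\infty\le\sigma$. Write the residual as

$$e=TV_K-V_K=(TV_K-\Pi TV_K)+(\Pi TV_K-V_K).$$

The first term has $L^1(\mu)$ norm at most $E_2(\mathcal F)$. The second takes values in $[-b-\sigma,\sigma]$.

For an optimal policy $\pi^*$, we have $V^*-V_K\le(I-\gamma P^{\pi^*})^{-1}e$. Greediness gives $V^{\pi_K}-V_K=(I-\gamma P^{\pi_K})^{-1}e$. Therefore

$$V^*-V^{\pi_K}\le\sum_{m\ge1}\gamma^m\big[(P^{\pi^*})^m-(P^{\pi_K})^m\big]e.$$

By A1, every kernel in this sum is dominated by $C\mu$. The $m$th term is thus at most $\gamma^m(b+2\sigma+2CE_2(\mathcal F))$. Summing proves the theorem. □

### 8.7. Proof of Theorem 5.4(b)

Constants here depend on $p$ and $A$. We may assume that $M$ is large, since the error never exceeds one. Let $\Omega=\lfloor c_3/s_*\rfloor$ for a small constant $c_3\le1/16$.

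Extend $\max_a\theta_a$ from $[-1,1]^A$ to a function $G$ that is bounded by one, is 1-Lipschitz in the supremum-norm, and has period $2\pi$ in each coordinate. Let $\zeta$ have independent coordinates with a generalized Jackson density. This is a trigonometric polynomial of degree at most $\Omega$ on $[-\pi,\pi]$ with $\mathbb E|\zeta_a|^p=O(\Omega^{-p})$ (DeVore & Lorentz, 1993, Chapter 7).

Then $u(\theta)=\mathbb E|G(\theta+\zeta)|^p$ is a trigonometric polynomial with frequencies in $[-\Omega,\Omega]^A$ and coefficients of modulus at most one. By Minkowski's inequality, on $[-1,1]^A$,

$$\big|u(\theta)^{1/p}-|\max_a\theta_a|\big|=O(1/\Omega).\tag{8.3}$$

Given observations $z_j\in[-1,1]$ with mean $\theta_a$, we estimate $e^{\mathrm in\theta_a}$ by a truncated Poisson estimator (cf. Beskos et al., 2006). Draw $\nu\sim\mathrm{Poisson}(M/16)$ and form

$$\mathbf 1\{\nu\le M\}\prod_{j\le\nu}(1+16\,\mathrm i\,nz_j/M).$$

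Without truncation, this is unbiased. For $|n|\le\Omega\le M/16$, its modulus is at most $e^{128\Omega^2/M}$, and its bias is at most $2^{-M/2}\,\mathbb E2^\nu\le e^{-M/4}$.

Multiply independent such estimates over the actions, sum against the coefficients of $u$, and take the real part. The result estimates $u(\theta)$ with bias $O(M^Ae^{-M/4})=O(M^{-p})$. Its modulus is at most $M^Ae^{128A\Omega^2/M}\le N^{1/8}$ if $c_3$ is small and $c'$ is large.

Apply this to the observations $R_j^{i,a}+\gamma V(Y_j^{i,a})-f(X_i)$ and average over $i$. By Hoeffding's inequality, with probability at least $2/3$, all $|\mathcal F|$ averages are within $O(N^{-1/8})=O(M^{-p})$ of their expectations. By (8.3), the function $V'$ with the smallest average satisfies

$$\|g_{V'}\|_{p,\mu}\le\|g_{f^*}\|_{p,\mu}+O(1/\Omega+1/M)=E_p(TV;\mathcal F)+O(s_*).\qquad\square$$
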